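# The Reliable Facility Location Problem: An Approximation Scheme for Planar and Doubling Metrics, and a 5/3-Approximation for Uniform Failures

Claude

*Autonomous unpublished manuscript*

We study uncapacitated facility location when facilities fail independently and each client uses its nearest working facility or pays a penalty. Shen, Zhan, and Zhang gave a 4-approximation algorithm for metric instances with equal failure probabilities. We allow arbitrary site-dependent probabilities and give a deterministic polynomial-time $(1+\varepsilon)$-approximation algorithm, for every fixed $\varepsilon>0$, in two settings: shortest-path metrics of planar networks, and metrics whose candidate sites have bounded doubling dimension. The second includes Euclidean space of fixed dimension. For arbitrary metrics with equal failure probabilities, we give a randomized algorithm with expected ratio $5/3$.

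*Key words:* reliable facility location; approximation scheme; planar network; doubling metric; dependent rounding

## 1. Introduction

The uncapacitated facility location problem (UFLP) asks which sites to open so as to minimize the sum of opening and service costs. It assumes that an open facility is always available. In the uncapacitated reliable facility location problem (URFLP), each facility fails with a given probability, independently of the others. A client then moves to a backup facility or pays a penalty, and the objective is the opening cost plus the expected service and penalty cost.

The main theorem of Shen et al. (2011, Theorem 3) is a 4-approximation for the metric URFLP with equal failure probabilities. They ask whether a constant ratio is possible for unequal probabilities. We improve their theorem in two directions.

- **Site-dependent probabilities.** Suppose that the metric comes from a planar network, or that the candidate sites have bounded doubling dimension. Then the ratio $1+\varepsilon$ is attainable in polynomial time for every fixed $\varepsilon>0$ (Theorem 1). Probabilities, opening costs, demands, and penalties are arbitrary, and the error applies only to the service and penalty cost. A limit on the number of open facilities can also be imposed (Corollary 1).
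- **Arbitrary metrics.** Under exactly the assumptions of Shen et al., a randomized algorithm has expected ratio $5/3$ (Theorem 2).

The first is our main result. It covers the Euclidean instances used in the experiments of Shen et al. Some restriction on the metric is necessary, because the general metric UFLP cannot be approximated within 1.463 unless P = NP (Guha and Khuller 1999; see Hajiaghayi et al. 2026 for this form).

Geometric approximation schemes usually partition the space at random and accept that a few clients are separated from nearby facilities. Here such a separation can be arbitrarily expensive, since losing one backup can multiply a client's failure probability by an unbounded factor. We therefore protect certain balls from being cut, so that every separated client has an equally reliable protected ball nearby. The right balls depend on the unknown optimum. We use the ellipsoid method to list polynomially many choices, one of which is good in aggregate.

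Section 2 reviews related work, and §3 gives the formulation and the metric properties we need. The scheme is in §4 and the algorithm for uniform probabilities is in §5. Section 6 concludes.

## 2. Literature Review

Reliable location models were studied by Snyder and Daskin (2005) and Berman et al. (2007). Cui et al. (2010) and Aboolian et al. (2013) give computational methods for site-dependent probabilities. We know of no earlier approximation scheme for the URFLP, even with uniform positive probabilities in the Euclidean plane.

For the UFLP, the threshold $1.463\ldots$ has recently been attained; see Hajiaghayi et al. (2026) and the references therein. Approximation schemes are known for the Euclidean plane (Arora et al. 1998), doubling metrics (Cohen-Addad et al. 2021), and planar graphs (Cohen-Addad et al. 2019). From this literature we borrow the separation of distance scales and the idea that a small fraction of badly cut clients may pay a constant factor. Our treatment of a planar region follows the ideas behind the low-treewidth embeddings of Fox-Epstein et al. (2019) and Chang et al. (2023).

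Chakrabarty and Negahbani (2019) select representatives in the order of coverage values proposed by the ellipsoid method. Chakrabarty et al. (2023) apply that approach to a fault-tolerant supplier problem. We use the same idea, with failure probabilities as the values, at all distance scales at once.

For fault-tolerant facility location, Guha et al. (2003) obtain the ratio 2.41 with weighted backups, and Byrka et al. (2010) obtain 1.7245 without weights. Section 5 uses a sequential form of the latter rounding, together with a random scaling factor as in Li (2013). What we add there is the treatment of penalties, of all backup levels at once, and of variables truncated by the random scaling.

## 3. Formulation

Let $F$ be the set of $n$ sites and $D$ the set of clients. Site $i$ has opening cost $f_i$ and failure probability $p_i\in[0,1)$. Client $j$ has demand $d_j$ and unit penalty $r_j$. The service costs $c_{ij}=c(i,j)$ are distances in a metric space, and distinct sites or clients may share a location. All data are nonnegative rationals.

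### 3.1. A Model Based on Balls

For $S,X\subseteq F$, define
$$q_S(X)=\prod_{i\in S\cap X}p_i,\qquad B(j,t)=\{i\in F:c_{ij}\le t\}.$$
Enlarging $X$ cannot increase $q_S(X)$. If $S$ is open and $t<r_j$, the unit cost of client $j$ exceeds $t$ exactly when all of $S\cap B(j,t)$ fail. The URFLP is therefore to minimize $f(S)+g(S)$, where
$$f(S)=\sum_{i\in S}f_i,\qquad g(S)=\sum_{j\in D}d_j\int_0^{r_j}q_S(B(j,t))\,dt.\tag{1}$$

### 3.2. Metric Properties

A *tree of bags* is a tree with a set, called a bag, at each node, such that the nodes containing any given element form a subtree. The scheme applies to any class of instances with the following properties. The constructions must take polynomial time, for fixed $\eta$ in (A2).

**(A1) Partitions.** There are positive integers $M,\sigma$ such that, for each $\rho>0$, one can construct $M$ partitions of $F$ into parts of diameter at most $\sigma\rho$. For every $i\in F$, at least one of them has a part containing all sites within distance $\rho$ of $i$.

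**(A2) Hubs.** For each $\eta\in(0,1)$ there is a constant $\theta$ with the following property. Let $\emptyset\ne U\subseteq F$ have diameter at most $\Delta>0$, and let $J$ be the set of clients within distance $\Delta$ of $U$. One can construct a tree of bags, each of at most $\theta$ points, and a set $H(v)$ of *hubs* for each $v\in U\cup J$, such that:

- $H(v)$ lies in some bag, and its points are within distance $6\Delta$ of $v$;
- for all $i\in U$ and $j\in J$, some $u\in H(i)\cap H(j)$ satisfies $c(j,u)+c(u,i)\le c_{ij}+\eta\Delta$.

**Proposition 1.** *Suppose that every ball in $F$ can be covered by $2^m$ balls of half its radius, where $m$ is a fixed integer. Then (A1) and (A2) hold.*

*Proof.* Take a maximal set of sites with pairwise distances greater than $\rho$. At most $M=2^{3m}$ of them lie in any ball of radius $4\rho$. We can thus color them greedily with $M$ colors so that points of equal color are more than $4\rho$ apart. For each color, take the disjoint balls of radius $2\rho$ around its points, and make the other sites singletons. Every site is within $\rho$ of a chosen point, so (A1) holds with $\sigma=4$.

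For (A2), take a maximal subset of $U$ with pairwise distances greater than $\eta\Delta/2$. It has at most $2^{m\lceil\log_2(4/\eta)\rceil}$ points. Use it as the only bag and as every $H(v)$. A hub within $\eta\Delta/2$ of $i$ satisfies the required inequality. □

For planar graphs we use three known constructions. Each takes polynomial time, for fixed $\xi$ in (F2).

**(F1)** Property (A1) holds, with absolute constants, for the vertex set of an edge-weighted planar graph under its shortest-path metric. This is the decomposition of Klein et al. (1993), in the form used by Krauthgamer et al. (2005).

**(F2)** For each $\xi\in(0,1)$ there is an integer $\ell$ with the following property (Chang et al. 2023, 2024). The vertices of a connected edge-weighted planar graph of diameter $R$ can be partitioned into connected clusters of diameter at most $\xi R$. Let $Q$ be obtained by contracting the clusters. Any two vertices are joined by a path $P$ whose length exceeds their distance by at most $\xi R$, such that their clusters are joined in $Q$ by a path of at most $\ell$ edges using only clusters that meet $P$.

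**(F3)** An unweighted planar graph of diameter at most $\ell$ has a tree decomposition with bags of size $O(\ell)$ (see Eppstein 2000). This is a tree of bags in which every vertex and every edge lies in some bag.

**Proposition 2.** *Suppose that sites and clients lie at vertices of a connected planar graph with nonnegative edge lengths, and $c$ is its shortest-path metric. Then (A1) and (A2) hold.*

*Proof.* Contract all edges of length zero. Restricting the partitions in (F1) to $F$ gives (A1).

For (A2), take the subgraph induced by the vertices within $3\Delta$ of a fixed site of $U$. It is connected and has diameter at most $6\Delta$. It contains a shortest path between each $i\in U$ and $j\in J$, because $c_{ij}\le2\Delta$. Apply (F2) to it with $\xi=\eta/18$. The graph $Q$ is planar with diameter at most $\ell$, so (F3) gives a tree decomposition with bags of some constant size $\theta_0$.

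Root this decomposition. Order the clusters by the depth of their highest bags, shallowest first, breaking ties arbitrarily. If two clusters share a bag, the earlier one belongs to the highest bag of the later one. In that case draw an arc from the later to the earlier. Every outdegree is below $\theta_0$. Let $H(Z)$ consist of the clusters reachable from $Z$ by at most $\ell$ arcs, including $Z$. Then $|H(Z)|\le\theta_0^\ell$.

Replace each bag by the union of the sets $H(Z)$ of its members. The new bags have size at most $\theta_0^{\ell+1}$. If $Y\in H(Z)$, then every cluster $Z'$ on a shortest directed path from $Z$ to $Y$ has $Y\in H(Z')$, and consecutive clusters on this path share an old bag. Hence the new bags containing $Y$ form a subtree. Represent each cluster by one of its vertices, and put $H(v)=H(Z)$ for $v\in Z$. Every hub of $v$ is within $6\Delta$ of $v$.

Given $i\in U$ and $j\in J$, let $Y$ be the earliest cluster on the cluster path supplied by (F2). We show that $Y\in H(i)$ by the standard weak-coloring argument (see Grohe et al. 2018). In the sequence from the cluster of $i$ to $Y$, repeatedly delete an interior cluster that is later than both its neighbors. Those neighbors lie in its highest bag, so consecutive clusters continue to share a bag. Since $Y$ is earliest, the final sequence is a directed path to $Y$. Likewise $Y\in H(j)$.

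Finally, $Y$ has diameter at most $\eta\Delta/3$ and meets an $i$–$j$ path of length at most $c_{ij}+\eta\Delta/3$. Its representative is the required hub. □

## 4. Approximation Scheme: Site-Dependent Probabilities

Assume (A1) and (A2). Fix a rational $\varepsilon\in(0,1]$ and put $\delta=\varepsilon/4$.

We first round the probabilities. Let $\lambda=1-\delta/n$. For $p_i>0$, let $w_i$ be the largest integer with $\lambda^{w_i}\ge p_i$. For $p_i=0$, put $w_i=\infty$, with $\lambda^\infty=0$. Replacing each $p_i$ by $\lambda^{w_i}$ does not decrease $g(S)$, and multiplies it by at most
$$\lambda^{-n}\le 1/(1-\delta).\tag{2}$$
Each finite weight satisfies $w_i\le(n/\delta)\ln(1/p_i)$. The sum $W$ of the finite weights is therefore polynomial in the input length. Until Theorem 1, $q$ and $g$ refer to the rounded probabilities.

A *request* is a pair $e=(j,t)$ with $t\in\{0\}\cup\{c_{ij}:i\in F\}$. Its ball is $B_e=B(j,t)$. For real $t\ge0$, let $e_j(t)$ be the request of $j$ with the largest radius not exceeding $t$. Its ball is $B(j,t)$.

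Let $c_{\min}$ be the least positive $c_{ij}$, or 1 if there is none. Put
$$b=6\sigma+8,\qquad \Delta_l=b^l c_{\min}/8\quad(l\in\mathbb Z).$$
The *level* of $(j,t)$ is the least $l\ge0$ with $t\le\Delta_l$. There are polynomially many levels. A request of level $l\ge1$ has $\Delta_l<bt$. A request of level 0 has $t=0$, and $B(j,7\Delta_0)=B(j,0)$.

For each $l\ge0$ that we use, construct the partitions $\mathcal P_l^1,\dots,\mathcal P_l^M$ of (A1) with $\rho=6\Delta_l$. Let $i_j$ be a site nearest to $j$. Fix an index $\chi(j,l)$ such that one part of $\mathcal P_l^{\chi(j,l)}$ contains all sites within $6\Delta_l$ of $i_j$. Choose constant positive integers $K,L$ with
$$3b^{1-K}\le\delta,\qquad \frac{2K}{L}+\Big(1-\frac1M\Big)^K\le\frac{\delta}{7b}.\tag{3}$$

The first phase decides which requests will be represented accurately.

**Phase 1**

- Enumerate the constantly many *seeds* $(s,\kappa_0,\dots,\kappa_{K-1})\in\{0,\dots,L-1\}\times\{1,\dots,M\}^K$. All later steps are run for every seed.
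- Call an integer *marked* if it is congruent to $s$ modulo $L$. Let $l^-$ be the largest marked integer not exceeding $l$, and let $l^+=l^-+L$.
- Call a request $(j,t)$ of level $l$ *good* if $K\le l-l^-\le L-K$ and $\kappa_{m\bmod K}=\chi(j,m)$ for some $m\in\{l,\dots,l+K-1\}$. Otherwise call it *bad*.
- For each request $e$ of client $j$, compute the following, where $|\cdot|$ denotes total length:
$$\begin{aligned}
a_e&=d_j\,\big|\{t\in[0,r_j): e_j(t/(1+\delta))=e\text{ and }e\text{ is good}\}\big|,\\
a'_e&=d_j\,\big|\{t\in[0,r_j): e_j(t/(1+\delta))\text{ is bad and }e_j(t/(7b))=e\}\big|.
\end{aligned}$$

Write $G(O)=\sum_e(a_e+a'_e)\,q_O(B_e)$.

**Lemma 1.** *For every $O\subseteq F$, some seed satisfies $G(O)\le(1+2\delta)g(O)$.*

*Proof.* Choose the seed uniformly. Then $l-l^-$ is uniform on $\{0,\dots,L-1\}$, and $K$ consecutive values of $m$ use independent indices $\kappa_{m\bmod K}$. By (3), each request is bad with probability at most $\delta/(7b)$. Hence
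$$\mathbb E\,G(O)\le\sum_jd_j\int_0^{r_j}\Big[q_O\big(B(j,\tfrac{t}{1+\delta})\big)+\frac{\delta}{7b}\,q_O\big(B(j,\tfrac{t}{7b})\big)\Big]dt.$$
After a change of variables, the two terms contribute at most $(1+\delta)g(O)$ and $\delta g(O)$. □

Phases 2 and 3 take a rational vector $x$ indexed by the requests, to be supplied by Phase 4. The entry $x_e$ serves as a guess of $q_O(B_e)$ for an optimal set $O$. We build successively coarser partitions $\Pi_l$ of $F$, whose parts we call *blocks*, and a representative $\pi(e)$ for each request.

**Phase 2**

For $l\le0$, let $\Pi_l$ consist of singletons. If $B_e=\emptyset$, set $\pi(e)=e$. For $l=0,1,\dots$, construct $\Pi_{l+1}$ as follows. Stop when its index is a marked integer above all request levels.

- Scan the requests of level $l$ with nonempty balls in nondecreasing order of $x_e$. If no block of $\Pi_l$ meeting $B_e$ has been claimed in this scan, *accept* $e$, let it claim all those blocks, and set $\pi(e)=e$. Otherwise let $\pi(e)$ be an accepted request that has claimed one of them.
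- The blocks claimed by one request form a *group*. Each unclaimed block forms its own group.
- Choose one site from each group. Merge the groups whose chosen sites lie in the same part of $\mathcal P_l^{\kappa_{l\bmod K}}$. The result is $\Pi_{l+1}$.

The scanning order ensures
$$x_{\pi(e)}\le x_e\quad\text{for every }e.\tag{4}$$

**Lemma 2.** *Every block of $\Pi_l$ has diameter at most $\Delta_l$. If a request $e$ of level $l$ is good or accepted, then $B_e$ lies in one block of $\Pi_{l^+}$.*

*Proof.* Assume the diameter bound for $\Pi_l$. A ball of level $l$ has diameter at most $2\Delta_l$, so a group has diameter at most $4\Delta_l$. A block of $\Pi_{l+1}$ then has diameter at most $4\Delta_l+6\sigma\Delta_l+4\Delta_l=\Delta_{l+1}$.

An accepted ball lies in one block of $\Pi_{l+1}$, and $l+1\le l^+$. Now let $e=(j,t)$ be good with $B_e\ne\emptyset$, and take $m$ as in Phase 1. We have $i_j\in B_e$. When $\Pi_{m+1}$ is formed, every group meeting $B_e$ has its chosen site within $2\Delta_m+4\Delta_m$ of $i_j$. By the definition of $\chi(j,m)$, these groups are all merged. Since $m+1\le l+K\le l^+$, the lemma follows. □

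For a marked $k\ge1$, the *children* of a block $U\in\Pi_k$ are the blocks of $\Pi_{k-L}$ inside it. We distinguish equal sets that occur in different partitions. A good or accepted request of level $l$ with a nonempty ball is *hosted* by the block of $\Pi_{l^+}$ containing that ball. The next phase replaces each hosted ball by a slightly larger union of children.

**Phase 3**

- For each marked $k\ge1$ and each $U\in\Pi_k$, apply (A2) with $\Delta=\Delta_k$ and $\eta=b^{-L}/3$. The *label* of $v\in U\cup J$ is the function on $H(v)$ that gives each hub's distance from $v$, rounded up to a multiple of $\eta\Delta_k$.
- For $i\in U$ and $j\in J$, let $\hat c(j,i)$ be the least sum of their two labels at a common hub. By (A2),
$$c_{ij}\le\hat c(j,i)\le c_{ij}+3\eta\Delta_k=c_{ij}+\Delta_{k-L}.\tag{5}$$
- Fix a site $i_V$ in each child $V$. For $e=(j,t)$ hosted by $U$, note that $j\in J$, and let $E_e$ be the union of the children $V$ with $\hat c(j,i_V)\le t+2\Delta_{k-L}$. For requests with empty balls, put $E_e=\emptyset$.
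- Find a set $S\subseteq F$ minimizing
$$\Psi_x(S)=f(S)+\sum_{e\text{ good}}a_e\,q_S(E_e)+\sum_e a'_e\,q_S(E_{\pi(e)}).$$

**Lemma 3.** *Let $e=(j,t)$ be a request.*

(i) *If $E_e$ is defined, then $B_e\subseteq E_e$.*

(ii) *If $e$ is good, then $E_e\subseteq B(j,(1+\delta)t)$.*

(iii) *In all cases, $E_{\pi(e)}\subseteq B(j,7bt)$.*

*Proof.* The claims are immediate if $B_e=\emptyset$. Otherwise let $l$ be the level of $e$, and first suppose that $e$ is hosted. A child $V$ meeting $B_e$ has $c(j,i_V)\le t+\Delta_{l^-}$, so (5) gives $V\subseteq E_e$. This proves (i). The lower bound in (5) and the diameter bound give
$$E_e\subseteq B(j,t+3\Delta_{l^-}).\tag{6}$$
If $e$ is good and $l\ge1$, then $3\Delta_{l^-}\le3b^{-K}\Delta_l\le\delta t$ by (3). If $l=0$, the ball in (6) equals $B(j,0)$. This proves (ii).

For (iii), let $\pi(e)=(j',t')$. This request is accepted and has level $l$, and its ball and $B_e$ meet a common block of $\Pi_l$. Thus $c(j,j')\le3\Delta_l$. By (6), every site of $E_{\pi(e)}$ is within $4\Delta_l$ of $j'$, and hence within $7\Delta_l$ of $j$. Finally, $B(j,7\Delta_l)\subseteq B(j,7bt)$, both for $l\ge1$ and for $l=0$. □

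Define the vector $y^O$ by $y^O_e=q_O(B_e)$, and define the linear function
$$h_x(y)=\sum_e a'_e\,(y_{\pi(e)}-y_e).$$
It depends on $x$ only through $\pi$. By (4), $h_x(x)\le0$.

**Lemma 4.** *For every $O\subseteq F$,*
$$f(O)+g(O)\le\Psi_x(O)\le f(O)+G(O)+h_x(y^O).$$

*Proof.* Fix $j$ and $t\in[0,r_j)$. If $e=e_j(t/(1+\delta))$ is good, Lemma 3(ii) gives $q_O(B(j,t))\le q_O(E_e)$. Otherwise take $e'=e_j(t/(7b))$. Lemma 3(iii) gives $q_O(B(j,t))\le q_O(E_{\pi(e')})$. Multiplying by $d_j$, integrating, and summing proves the first inequality. For the second, use Lemma 3(i) to replace each $E_e$ in $\Psi_x$ by its subset $B_e$. □

**Lemma 5.** *For fixed $\varepsilon$, a minimizer of $\Psi_x$ can be found in polynomial time.*

*Proof.* Up to an additive constant, $\Psi_x(S)=f(S)+\sum_e\bar a_e\lambda^{w(S\cap E_e)}$, where the sum is over hosted requests and the coefficients $\bar a_e$ are known. All weights lie in $\Omega=\{0,\dots,W\}\cup\{\infty\}$.

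For a block $U$ with a marked index and $\omega\in\Omega$, let $T_U(\omega)$ be the least cost of a set $S\subseteq U$ of weight $\omega$, or $\infty$ if there is none. The cost consists of $f(S)$ and the terms hosted by $U$ or its descendants. For the singleton blocks at the bottom, we inspect both subsets. For other blocks, every hosted $E_e$ is a union of children, so
$$T_U(\omega)=\min\Big\{\sum_VT_V(\omega_V)+\sum_{e\text{ hosted by }U}\bar a_e\,\lambda^{\sum_{V\subseteq E_e}\omega_V}\ :\ \sum_V\omega_V=\omega\Big\}.\tag{7}$$
It suffices to evaluate (7), because the top blocks can then be optimized separately.

Take the tree of bags for $U$. For each child $V$, attach a leaf with bag $H(i_V)$ to a node whose bag contains that set. For each hosted request $(j,t)$, attach a leaf with bag $H(j)$ in the same way. Root the tree at an original node, remove branches containing none of the new leaves, and duplicate nodes so that each has at most two successors.

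The *type* of $V$ at a node $z$ is the label of $i_V$ restricted to the bag of $z$. Each node has at most $(\lceil6/\eta\rceil+2)^\theta$ possible types. The subtree property implies the following rule:

> If $z$ lies on the path from the leaf of $V$ to $z'$, then the type of $V$ at $z'$ is its type at $z$ restricted to the bag of $z'$.

Given the numbers $\omega_V$, let $\mathrm{in}_z(\tau)$ be their sum over those $V$ of type $\tau$ at $z$ whose leaves lie in the subtree of $z$. Define $\mathrm{out}_z(\tau)$ likewise for the other $V$. Let $R_z$ convert a vector indexed by types at another node into one indexed by types at $z$, by adding entries with equal restrictions to the bag of $z$. If $z$ has successors $z_1,z_2$, the rule gives
$$\begin{aligned}
\mathrm{in}_z&=R_z\,\mathrm{in}_{z_1}+R_z\,\mathrm{in}_{z_2},\\
\mathrm{out}_{z_1}&=R_{z_1}\mathrm{out}_z+R_{z_1}\mathrm{in}_{z_2},\\
\mathrm{out}_{z_2}&=R_{z_2}\mathrm{out}_z+R_{z_2}\mathrm{in}_{z_1}.
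\end{aligned}\tag{8}$$
Terms for a missing successor are omitted. At the root, $\mathrm{out}=0$. At a request leaf, $\mathrm{in}=0$. At the leaf of $V$, the vector $\mathrm{in}$ equals $\omega_V$ at the type of $V$ and zero elsewhere. Conversely, given the $\omega_V$, these conditions and (8) determine all the vectors: first $\mathrm{in}$ from the leaves upward, then $\mathrm{out}$ from the root downward.

The bag at the leaf of $e=(j,t)$ is $H(j)$. The type of $V$ there determines $\hat c(j,i_V)$, and hence whether $V\subseteq E_e$. Thus each term of (7) depends only on the pair $(\mathrm{in},\mathrm{out})$ at one leaf. The total weight $\omega$ is the sum of the entries of $\mathrm{in}$ at the root.

Each node has $|\Omega|^{O(1)}$ possible pairs. Working upward, store for each pair the least total leaf cost in the subtree, minimizing over successor pairs that satisfy (8). This evaluates (7) in polynomial time, using rationals of polynomial length. □

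It remains to remove the term $h_x(y^O)$ from Lemma 4 without knowing $O$. We use the central-cut ellipsoid method (Grötschel et al. 1988, §3.2) in the following form. Start with the ball of radius $R$ around the origin in $\mathbb R^N$, and let $\nu>0$. Answer each queried point $x$ with a nonzero rational linear function $h$. After time polynomial in $N$, $\log R$, $\log(1/\nu)$, and the lengths of the answers, the points $y$ of the ball that satisfy all the resulting inequalities $h(y)\ge h(x)$ have volume below $\nu$.

**Phase 4**

- Let $N$ be the number of requests, and put $A=1+2\sum_ea'_e$. Let $\Gamma$ be the product of the denominators of $\lambda^W$ and of all the $a'_e$.
- Run the ellipsoid method with $R=N+1$ and $\nu=(N\Gamma A)^{-N}$. At each query $x$, run Phases 2 and 3 and answer with $h_x$. Stop early if $h_x$ is identically zero.
- Among the sets found in Phase 3, over all seeds and queries, output one of least cost in the original instance.

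**Lemma 6.** *For every seed and every $O\subseteq F$, some queried $x$ satisfies $h_x(y^O)\le0$.*

*Proof.* Suppose not. Then the method does not stop early. Each $h_x(y^O)$ is a positive integer multiple of $1/\Gamma$, and each $h_x$ has Euclidean norm at most $A$. Every $y$ within distance $1/(\Gamma A)$ of $y^O$ therefore satisfies $h_x(y)\ge0\ge h_x(x)$ at all queries. These points lie in the starting ball and include a cube of side $1/(N\Gamma A)$. This contradicts the volume bound. □

**Theorem 1.** *Fix $\varepsilon>0$. Consider URFLP instances with independent, site-dependent failures, in which the metric is that of a planar network or the sites have doubling dimension bounded by a fixed constant. A deterministic polynomial-time algorithm finds a set $S$ such that*
$$f(S)+g(S)\le f(O)+(1+\varepsilon)\,g(O)\qquad\text{for every }O\subseteq F.$$
*In particular, it is a $(1+\varepsilon)$-approximation algorithm.*

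*Proof.* We may assume that $\varepsilon\le1$ is rational. Propositions 1 and 2 give (A1) and (A2). There are constantly many seeds, and $\log(1/\nu)$ is polynomial in the input length. With Lemma 5, this bounds the running time.

Fix $O$. Take the seed from Lemma 1 and the query $x$ from Lemma 6, and let $S'$ minimize $\Psi_x$. In the rounded instance, Lemma 4 gives
$$f(S')+g(S')\le\Psi_x(S')\le\Psi_x(O)\le f(O)+(1+2\delta)g(O).$$
Returning to the original probabilities does not increase the left side. By (2), the coefficient of $g(O)$ becomes at most $(1+2\delta)/(1-\delta)\le1+4\delta=1+\varepsilon$. The output costs no more than $S'$. □

**Corollary 1.** *Theorem 1 remains valid when both $S$ and $O$ must have at most $k$ sites, where $k$ is part of the input.*

*Proof.* Add the number of open sites to every table in Lemma 5, and combine the top blocks by the same count. Phase 3 then minimizes $\Psi_x$ over sets of size at most $k$. The rest of the proof is unchanged. □

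## 5. Approximation Algorithm: Uniform Probabilities

Now let the metric be arbitrary and let $p_i=p$ for all $i$. With $0^0=1$, define
$$\psi(u)=\sum_{k\ge1}(1-p)^2p^{k-1}(k-u)^+\qquad(u\ge0).\tag{9}$$
This is the convex, nonincreasing, piecewise linear function that equals $p^u$ at integers. It satisfies $\psi(u+1)=p\,\psi(u)$. Writing $y(X)=\sum_{i\in X}y_i$, we obtain a relaxation of (1):
$$\min_{y\in[0,1]^F}\ \sum_if_iy_i+\sum_jd_j\int_0^{r_j}\psi\big(y(B(j,t))\big)\,dt.\tag{10}$$
It is a linear program of polynomial size, since $\psi$ has at most $n$ pieces on $[0,n]$ and each client has at most $n+1$ distinct balls.

**Phase 1**

- Let $y$ solve (10). Open $F_1=\{i:y_i\ge3/5\}$, and put $B'(j,t)=B(j,t)\setminus F_1$.
- Choose $\gamma$ uniformly from $\{1.3,\ 1.65,\ 2.05\}$. Set $z_i=\min\{1,\gamma y_i\}$ for $i\notin F_1$.

The next phase rounds a working copy of $z$. A site is *fractional* if its current value lies in $(0,1)$. The *mass* of a set is the sum of the values of its fractional sites. A *pair step* (Srinivasan 2001) changes two fractional values by opposite amounts until one becomes integral. Its direction is chosen at random so as to preserve both expectations.

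**Phase 2**

- While some $B'(j,t)$ has mass at least 1, choose one with least radius $t$. Take an inclusion-minimal subset $U$ of it with mass at least 1. Apply pair steps within $U$ until at most one of its sites is fractional.
- Round the remaining values independently, preserving expectations. Open the sites with value 1.

In each iteration at least one site of $U$ reaches the value 1, because the sum of the values in $U$ is preserved. Let $N_j(t)$ be the final number of open sites in $B'(j,t)$. Below, $z$ denotes the vector from Phase 1.

**Lemma 7.** *Fix $\gamma$, $j$, and $t$.*

(i) *In every outcome, $N_j(3t)\ge\lfloor z(B'(j,t))\rfloor$.*

(ii) *For every convex $\phi$, the value $\mathbb E\,\phi(N_j(t))$ is at most its value under independent rounding of $z$.*

*Proof.* Let $B=B'(j,t)$. Let $\mu$ be the mass of $B$ plus the number of sites of value 1 in $B'(j,3t)$. Initially $\mu\ge z(B)$. Consider an iteration that starts with the mass of $B$ at least 1. The chosen radius is then at most $t$.

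If $U$ misses $B$ or is contained in $B$, then $\mu$ does not decrease. Otherwise $U\subseteq B'(j,3t)$, and $U\cap B$ has mass below 1 by minimality. The ball $B$ loses less than one unit of mass while a site of $U$ reaches 1, so again $\mu$ does not decrease. When the mass of $B$ is first below 1, more than $z(B)-1$ sites of $B'(j,3t)$ therefore have value 1. These values never change, which proves (i).

For (ii), let $\Phi$ be the expectation of $\phi(N_j(t))$ under independent rounding of the current vector. It is multilinear in that vector, and its mixed second derivatives are nonnegative because $\phi$ is convex. Hence $\Phi$ is concave along the line of any pair step. By Jensen's inequality, no step increases it in expectation. □

**Lemma 8.** *For every client $j$, integer $k\ge1$, and $r\ge0$,*
$$\mathbb E\int_0^r(k-N_j(t))^+dt\le\frac53\int_0^r\big(k-y(B'(j,t))\big)^+dt.$$

*Proof.* Put $x(t)=\min\{1,y(B'(j,t))/k\}$, and define
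$$\begin{aligned}
\beta&=\gamma, & \varphi(u)&=e^{-u} && \text{if }k=1,\\
\beta&=\min\{\gamma,1.65\}, & \varphi(u)&=(1+u)e^{-2u} && \text{if }k\ge2.
\end{aligned}$$
Both functions $\varphi$ are convex and decreasing on $[0,\infty)$. We claim that, conditional on $\gamma$,
$$\tfrac1k\,\mathbb E(k-N_j(t))^+\le\varphi(\beta x(t))\,\mathbf 1[\beta x(t/3)<1].\tag{11}$$

Let $k=1$. Every $X\subseteq F\setminus F_1$ satisfies $z(X)\ge\min\{1,\gamma y(X)\}$ and $\prod_{i\in X}(1-z_i)\le e^{-\gamma y(X)}$. The two parts of Lemma 7 then give (11).

Let $k\ge2$. Outside $F_1$ we have $1.65y_i<1$, so $z_i\ge\beta y_i$. Lemma 7(i) gives the indicator in (11). Replacing independent Bernoulli variables by Poisson variables with the same means cannot decrease the expectation of a convex function of their sum. By Lemma 7(ii) and monotonicity, the left side of (11) is thus at most $\mathbb E(1-\bar P_k)^+$, where $\bar P_k$ is the average of $k$ independent Poisson variables of mean $\beta x(t)$. This average is also the average of all pairwise averages. Jensen's inequality gives $\mathbb E(1-\bar P_k)^+\le\mathbb E(1-\bar P_2)^+=\varphi(\beta x(t))$, proving the claim.

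The right side of (11) is at most
$$\varphi(\beta x(t))-\varphi(\beta)+\varphi(\beta)\mathbf 1[\beta x(t/3)<1].$$
Integrate, change variables in the last term, and average over $\gamma$. This yields
$$\frac1k\,\mathbb E\int_0^r(k-N_j(t))^+dt\le\int_0^r C(x(t))\,dt,$$
where
$$C(x)=\mathbb E_\gamma\big[\varphi(\beta x)-\varphi(\beta)+3\varphi(\beta)\mathbf 1[\beta x<1]\big].$$

It remains to show that $C(x)\le\frac53(1-x)$ on $[0,1]$. The function $C$ is convex between consecutive points of Table 1, and all its jumps are downward. It therefore suffices to check its value at 0 and its left limits at the other points. Direct substitution gives the entries shown. □

**Table 1.** Upper bounds on $C$ (left limits for $x>0$) and lower bounds on $\frac53(1-x)$.

| $x$ | $0$ | $1/2.05$ | $1/1.65$ | $1/1.3$ | $1$ |
|---|---|---|---|---|---|
| $C$ for $k=1$ | 1.40 | 0.85 | 0.64 | 0.37 | 0 |
| $C$ for $k\ge2$ | 1.25 | 0.64 | 0.55 | 0.26 | 0 |
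| $\frac53(1-x)$ | 1.666 | 0.853 | 0.656 | 0.384 | 0 |

**Theorem 2.** *For the URFLP with uniform failure probabilities in an arbitrary metric, the above randomized algorithm runs in polynomial time and has expected cost at most $5/3$ times the optimum.*

*Proof.* Every pair step makes a value integral, so there are at most $n$ of them. Since $\mathbb E\gamma=5/3$, each site $i$, including those in $F_1$, opens with probability at most $\frac53y_i$.

Fix a client $j$, and let $a(t)=p^{|F_1\cap B(j,t)|}\,\mathbf 1[t<r_j]$. This is a nonincreasing step function, hence a nonnegative combination of indicators of intervals $[0,r)$. By (9) and Lemma 8, the expected unit cost of $j$ satisfies
$$\begin{aligned}
\mathbb E\int_0^\infty a(t)\,\psi(N_j(t))\,dt
&\le\frac53\int_0^\infty a(t)\,\psi\big(y(B'(j,t))\big)\,dt\\
&\le\frac53\int_0^{r_j}\psi\big(y(B(j,t))\big)\,dt.
\end{aligned}$$
The last step uses $\psi(u+1)=p\psi(u)$, the monotonicity of $\psi$, and $y_i\le1$. Multiply by $d_j$, sum over clients, and add the opening cost. The expected total is at most $5/3$ times the value of (10). □

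## 6. Conclusions

With independent site-dependent failures, the URFLP has a polynomial-time approximation scheme in planar and doubling metrics. With uniform failures, it has a $5/3$-approximation in every metric.

Neither theorem covers site-dependent probabilities in arbitrary metrics, and Theorem 2 leaves a gap between $5/3$ and the lower bound 1.463. The exponent in the running time of the scheme grows very rapidly as $\varepsilon$ decreases, so the scheme is not a practical method. It would be useful to make this exponent independent of $\varepsilon$, and to extend the scheme to capacitated facilities.

## References

Aboolian, R., T. Cui, Z.-J. M. Shen. 2013. An efficient approach for solving reliable facility location models. *INFORMS J. Comput.* **25**(4) 720–729.

Arora, S., P. Raghavan, S. Rao. 1998. Approximation schemes for Euclidean $k$-medians and related problems. *Proc. STOC*.

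Berman, O., D. Krass, M. B. C. Menezes. 2007. Facility reliability issues in network $p$-median problems: Strategic centralization and co-location effects. *Oper. Res.* **55**(2) 332–350.

Byrka, J., A. Srinivasan, C. Swamy. 2010. Fault-tolerant facility location: A randomized dependent LP-rounding algorithm. *Proc. IPCO*. arXiv:1003.1295.

Chakrabarty, D., L. Cote, A. Sarkar. 2023. Fault-tolerant $k$-supplier with outliers. arXiv:2310.07208.

Chakrabarty, D., M. Negahbani. 2019. Generalized center problems with outliers. *ACM Trans. Algorithms* **15**(3). arXiv:1805.02217.

Chang, H.-C., J. Conroy, H. Le, L. Milenković, S. Solomon, C. Than. 2023. Covering planar metrics (and beyond): $O(1)$ trees suffice. *Proc. FOCS*.

Chang, H.-C., J. Conroy, H. Le, L. Milenković, S. Solomon, C. Than. 2024. Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more. *Proc. SODA*.

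Cohen-Addad, V., A. E. Feldmann, D. Saulpic. 2021. Near-linear time approximation schemes for clustering in doubling metrics. *J. ACM* **68**(6).

Cohen-Addad, V., Ma. Pilipczuk, Mi. Pilipczuk. 2019. A polynomial-time approximation scheme for facility location on planar graphs. *Proc. FOCS*.

Cui, T., Y. Ouyang, Z.-J. M. Shen. 2010. Reliable facility location design under the risk of disruptions. *Oper. Res.* **58**(4) 998–1011.

Eppstein, D. 2000. Diameter and treewidth in minor-closed graph families. *Algorithmica* **27** 275–291.

Fox-Epstein, E., P. N. Klein, A. Schild. 2019. Embedding planar graphs into low-treewidth graphs with applications to efficient approximation schemes for metric problems. *Proc. SODA*.

Grohe, M., S. Kreutzer, R. Rabinovich, S. Siebertz, K. Stavropoulos. 2018. Coloring and covering nowhere dense graphs. *SIAM J. Discrete Math.* **32**(4).

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

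Guha, S., S. Khuller. 1999. Greedy strikes back: Improved facility location algorithms. *J. Algorithms* **31**(1) 228–248.

Guha, S., A. Meyerson, K. Munagala. 2003. A constant factor approximation algorithm for the fault-tolerant facility location problem. *J. Algorithms* **48**(2) 429–440.

Hajiaghayi, M., M. Mahdian, V. Mirrokni. 2026. Metric facility location at the approximation threshold. arXiv:2611.35229.

Klein, P., S. A. Plotkin, S. Rao. 1993. Excluded minors, network decomposition, and multicommodity flow. *Proc. STOC*.

Krauthgamer, R., J. R. Lee, M. Mendel, A. Naor. 2005. Measured descent: A new embedding method for finite metrics. *Geom. Funct. Anal.* **15**(4) 839–858.

Li, S. 2013. A 1.488 approximation algorithm for the uncapacitated facility location problem. *Inform. Comput.* **222** 45–58.

Shen, Z.-J. M., R. L. Zhan, J. Zhang. 2011. The reliable facility location problem: Formulations, heuristics, and approximation algorithms. *INFORMS J. Comput.* **23**(3) 470–482.

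Snyder, L. V., M. S. Daskin. 2005. Reliability models for facility location: The expected failure cost case. *Transportation Sci.* **39**(3) 400–416.

Srinivasan, A. 2001. Distributions on level-sets with applications to approximation algorithms. *Proc. FOCS*.
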